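# Near-Optimal Comparison Based Clustering Without a Planted Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters can be recovered from a near-linear number of passive comparisons when the underlying similarities follow a planted random model. We show that, for triplet comparisons, the planted model is not needed. Suppose that $n$ items form clusters of size at least $s$, and that comparisons between a member and a non-member of the reference item's cluster are biased towards the member. All other answers may be adversarial. We give a polynomial time algorithm that returns a hierarchy containing every cluster exactly, using $O\big(n^3 s^{-2}\ln n\,\ln(2n/s)\big)$ random triplets at any fixed noise level. We also prove that $\Omega(n^3s^{-2}\ln n)$ triplets are necessary. For clusters of linear size the optimal number is therefore $\Theta(n\ln n)$. Quadruplets behave differently: up to logarithmic factors, $n^4/s^2$ of them are necessary and sufficient, which is never less than quadratic.

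## 1 Introduction

In many crowdsourcing and psychometric studies, the items to be clustered come with neither features nor similarity scores. The data are answers to questions of two kinds.

**Triplet comparison:** Is item $i$ more similar to $j$ or to $r$?

**Quadruplet comparison:** Which of two given pairs of items is the more similar pair?

The comparisons are *active* if the learner chooses them and *passive* if they are sampled beforehand. This paper determines, up to logarithmic factors, how many passive comparisons exact clustering requires when the similarities are arbitrary, apart from separating the clusters.

**Motivation of this work.** Emamjomeh-Zadeh and Kempe (2018) proved that recovering a hierarchy takes $\Omega(n^3)$ passive triplets in the worst case. Later work turned to planted models, where the similarities are independent and their distributions depend only on cluster membership. Ghoshdastidar et al. (2019) recovered a planted hierarchy from $O(n^{3.5}\ln n)$ quadruplets. Perrot, Esser and Ghoshdastidar (2020) recovered planted clusters of size at least $s\gtrsim\sqrt{n\ln n}$ from $O(n^3(\ln n)^2/s^2)$ triplets or quadruplets, which is near-linear for large clusters.

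This improvement could be due to the size of the clusters or to the planted model. The distinction matters in practice. In the planted model, a comparison among three desserts is a fair coin, and so is a comparison of a dessert with two main dishes. Such answers cancel when they are added up. Real answers to these questions are systematic, and they form most of the data when there are many clusters.

**Near-optimal guarantees for arbitrary similarities.** We show that, for triplets, the size of the clusters alone accounts for the improvement. The rate $n^3/s^2$ is achievable in polynomial time, up to logarithmic factors, for every similarity that separates the clusters and for every $s$ (Theorem 1). The bound is optimal up to a factor $\ln(2n/s)$ (Theorem 2). For quadruplets the planted model is essential. Without it, they are weaker than triplets by a factor of about $n$.

**General noise model.** The answers need not come from a similarity or be transitive. Their reliability may depend on the question and on all earlier answers. Each item may also belong to a limited number of pairs on which nothing is assumed beyond the general bound on the noise. For clusters of linear size, these can be a constant fraction of all pairs.

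**A similarity that only breaks ties.** The additive similarity AddS-3 of Perrot et al. adds up all answers that involve a pair. We add an answer only when the current estimate regards the two compared pairs as tied. This makes the update almost orthogonal to the gradient of a spectral potential, whatever the answer is. Adversarial answers then cannot make the potential grow quickly, while answers across a cluster boundary continue to make progress.

## 2 Background and theoretical framework

There are $n\ge2$ items, $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Sampling and noise in comparisons.** At each time $t=1,\dots,m$, a query $(i,j,r)$ is drawn uniformly from $[n]^3$, independently of the past. We call $i$ its *anchor*. The answer $Y_t\in\{-1,1\}$ equals $1$ if $i$ is reported to be more similar to $j$ than to $r$. Let $M^t_{ijr}$ be the mean of $Y_t$ given the past and given that the query is $(i,j,r)$. We assume

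$$M^t_{ijr}=-M^t_{irj},\qquad |M^t_{ijr}|\le\Gamma. \tag{1}$$

The first condition says that the order of presentation is irrelevant. The second always holds with $\Gamma=1$.

**Separated clusters.** Let $C_1,\dots,C_k$ be a fixed unknown partition of $[n]$ into clusters of size at least $s$. The number $k$ is also unknown. We assume that at each time there is a graph $X_t$ of *exceptional pairs*, determined by the past and of maximum degree at most $\Delta$, such that every cluster $C$ satisfies

$$M^t_{ijr}\ge\gamma\qquad\text{for all } i,j\in C,\ r\notin C \text{ with } \{i,j\},\{i,r\}\notin X_t. \tag{2}$$

Here $0<\gamma\le\Gamma\le 1$, and we write $\kappa=\Gamma/\gamma$. The graphs $X_t$ are not revealed. Queries with a repeated item are included only to simplify notation. The learner can generate them itself, with $M^t_{iir}=\gamma$ for $r\ne i$ and $M^t_{ijj}=0$.

The basic example is an **arbitrary similarity with flipped answers**. Let $w$ be any symmetric similarity such that $w_{ij}>w_{ir}$ whenever $j$ is in the cluster of $i$ and $r$ is not. This is the *strict separation* property of Balcan et al. (2008). Let each answer be correct with probability $(1+\epsilon)/2$, independently, with ties in $w$ broken arbitrarily. Then (1) and (2) hold with $\gamma=\Gamma=\epsilon$ and $\Delta=0$. If each answer is only known to be correct with probability *at least* $(1+\gamma)/2$, as in the bounded noise of Massart and Nédélec (2006), they hold with $\Gamma=1$.

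**Hierarchies.** Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of sets no two of which cross. One similarity can separate several partitions, at different granularities, so no algorithm can tell which is intended. As in Balcan et al. (2008), we ask for a hierarchy that contains the intended one.

**Our goal is to compute a hierarchy that contains each of $C_1,\dots,C_k$, with no misplaced item, from as few passive comparisons as possible.**

## 3 A theoretical analysis of the tie-breaking similarity

We first describe the procedure behind the algorithm, which we call TieS. It is used in two settings, so in this section the queries are uniform on $I\times U\times U$, where $|I|=|U|=n$. Put $W=I\cup U$. Fix $1\le s\le n$ and $0<\eta\le1/12$, and define

$$b_0=\frac{\eta s}{n^2},\quad b_1=\frac1{s\sqrt\eta},\quad L=1+2\Big\lceil\frac{\ln(b_1/b_0)}{\ln(1+\eta)}\Big\rceil,\quad s_0=\frac{\eta s}{L},\quad \theta=\frac{\eta\Gamma s_0}{9}.$$

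Note that $L\lesssim\eta^{-1}\ln(n/(\eta s))$. In the **symmetric setting**, $I=U$ and we require $s_0\ge1$. In the **bipartite setting**, $I\cap U=\emptyset$ and $s=n$.

TieS maintains a symmetric matrix $H_t$ indexed by $W$, starting from $H_1=0$. Its similarity at time $t$ is

$$B_t=\exp(H_t)/\operatorname{trace}\exp(H_t).$$

We write $B_{ij}$ for its entries.

**Levels.** Consider a pair $\{i,j\}$ with $i\in I$, $j\in U$ and $i\ne j$.

- If $|B_{ij}|\le b_0$, it has level $0$, and we set $\beta_{ij}=1$.
- If $|B_{ij}|\le b_1$ and $b_0(1+\eta)^{\ell-1}<\pm B_{ij}\le b_0(1+\eta)^\ell$ for an integer $\ell\geq1$, it has level $\pm\ell$. We set $\beta_{ij}=|B_{ij}|/(b_0(1+\eta)^\ell)$, which lies in $(1-\eta,1]$.
- If $|B_{ij}|>b_1$, it has no level.

There are at most $L$ levels. Since $\|B_t\|_F\le\operatorname{trace}B_t=1$, at most $\eta s^2/2$ pairs have no level.

**Stars.** The pairs of one level form a graph, and we distribute its edges among their endpoints. Let $x_{ij}$ be the share of the edge $\{i,j\}$ given to $i$, with $x_{ij}=0$ for non-edges. In the bipartite setting the whole edge goes to its endpoint in $I$. In the symmetric setting we use the following lemma, which prevents any item from absorbing too much noise.

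**Lemma 1 (Sharing the edges of a graph).** *For any graph, one can compute in polynomial time shares $x_{ij}\ge0$ with $x_{ij}+x_{ji}=1$ on every edge such that, writing $d_i=\sum_jx_{ij}$,*

$$\sum_{i:\ d_i\ge1}\frac{x_{ij}}{d_i}\le4\qquad\text{for every vertex } j.$$

For each level and each $i\in I$, the vector $x=(x_{ij})_{j\in U}$ is a *star* with centre $i$, written $(i,x)$. Let $x(A)=\sum_{j\in A\cap U}x_j$ and $|x|=x(U)$. The star is *admitted* if $|x|\ge s_0$.

**Update.** Let $(i,j,r)$ be the query at time $t$. If an admitted star $(i,x)$ has both $j$ and $r$ in its support, set

$$G_t=\theta\,Y_t\,\frac{x_jx_r}{|x|}\big(\beta_{ir}E_{ij}-\beta_{ij}E_{ir}\big),\qquad E_{ij}=e_ie_j^T+e_je_i^T. \tag{TieS}$$

Otherwise set $G_t=0$. In both cases, $H_{t+1}=H_t+G_t-G_t^2$.

For comparison, AddS-3 is the sum of $Y_t(E_{ij}-E_{ir})$ over all queries. The next result shows that the stars of TieS rarely straddle the boundary of a cluster. Define the *impurity* of $C\subseteq W$ at time $t$ by

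$$\operatorname{imp}_t(C)=\sum_{\text{admitted }(i,x):\ i\in C}\frac{x(C)\,x(W\setminus C)}{|x|}.$$

**Proposition 1 (Ties respect clusters).** *Consider either setting. Suppose that (1) holds, and that a set $C\subseteq W$ with $|C|\ge s$ satisfies (2) on $I\times U\times U$ with $\Delta\le\eta s$. Let $0<\rho<1$ and*

$$T\ge\frac{9Ln^3\ln(2n/\rho)}{\eta^3\Gamma^2s^2}.$$

*Then, with probability at least $1-\rho$,*

$$\frac1T\sum_{t=1}^T\operatorname{imp}_t(C)\le8\kappa\eta|C|^2.$$

Lemma 1 and Proposition 1 are proved in Appendix B. The guarantee concerns a single cluster and assumes nothing beyond (1) about anchors outside it. This is why the algorithm finds all clusters, and not only most of them.

## 4 Clusters from passive comparisons

The algorithm has four steps, each using fresh comparisons. They are specified in Appendix C.

1. **Seeds.** The stars of TieS give a list of weighted sets. For each cluster, one of them lies almost entirely inside it.
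2. **Cores.** The anchors in a seed are pooled into one anchor. Repeated use of TieS on a shrinking set of undecided items recovers the cluster up to a small multiple of $s$ items, however large the cluster is.
3. **Completion.** Each item is used as an anchor to decide which cores it belongs to. The resulting list contains every cluster exactly.
4. **Filtering.** Sets that could cross a cluster are removed.

**Theorem 1 (Exact recovery without a planted model).** *There are absolute constants $c_1,c_2$ and an algorithm, given $n,s,\gamma,\Gamma$ and running in time polynomial in $n$ and $1/\gamma$, with the following property. Suppose that clusters $C_1,\dots,C_k$ of size at least $s$ satisfy (1) and (2), with*

$$\Delta\le\frac{s}{c_1\kappa^{c_2}\ln(2n/s)}\qquad\text{and}\qquad m\ge c_1\kappa^{c_2}\,\frac{n^3\ln n\,\ln(2n/s)}{\gamma^2s^2}.$$

*Then, with probability at least $1-n^{-2}$, the algorithm returns a hierarchy that contains each of $C_1,\dots,C_k$. If all clusters have fewer than $2s$ items, they are exactly the minimal sets of this hierarchy.*

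**Theorem 2 (Necessary number of comparisons).** *Let $2\le s\le(n-1)/3$ and $0<\epsilon\le1/2$. Consider an algorithm that observes $m$ uniformly random comparisons, each correct with probability $(1+\epsilon)/2$. Suppose that, for every similarity and every strictly separated partition into clusters of size at least $s$, it returns a hierarchy containing the clusters with probability at least $2/3$. Then*

- ***(triplet setting)*** $\ m\gtrsim\dfrac{n^3\ln n}{\epsilon^2s^2}$;
- ***(quadruplet setting)*** $\ m\gtrsim\dfrac{n^4}{\epsilon^2s^2}$.

*Both bounds hold even if every within-cluster similarity exceeds every inter-cluster similarity.*

The theorems are proved in Appendices C and D. The two pairs of a uniform quadruplet share an item with probability $4/(n+1)$, and the quadruplet is then a uniform triplet. Theorem 1 therefore applies to quadruplets with $O(n)$ times as many comparisons. For arbitrary similarities with flipped answers, we obtain the following orders.

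| | Necessary | Sufficient, in polynomial time |
|---|---|---|
| Triplets | $\dfrac{n^3\ln n}{\epsilon^2s^2}$ | $\dfrac{n^3\ln n\,\ln(2n/s)}{\epsilon^2s^2}$ |
| Quadruplets | $\dfrac{n^4}{\epsilon^2s^2}$ | $\dfrac{n^4\ln n\,\ln(2n/s)}{\epsilon^2s^2}$ |

Theorem 1 also applies to the planted model of Perrot et al., although strict separation can fail there. In that model the $w_{ij}$ are independent, with a continuous distribution $F_{in}$ within clusters and $F_{out}$ between clusters. A draw from $F_{in}$ exceeds a draw from $F_{out}$ with probability $(1+\delta)/2$. Each triplet is observed independently with a common probability, and each answer is correct with probability $(1+\epsilon)/2$.

**Corollary 1 (Planted clusters).** *There are absolute constants $c_3,c_4$ such that the following holds in the planted model with clusters of size at least $s$. If $s^3\ge c_3n^2(\ln n)^3/(\epsilon\delta)^2$, then, given $s$ and $\epsilon\delta$, the planted partition can be recovered exactly in polynomial time from*

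$$c_4\,\frac{n^3\ln n\,\ln(2n/s)}{\epsilon^2\delta^2s^2}$$

*triplets, with probability at least $1-1/n$.*

The proof is in Appendix E.

**Remark 1 (Comparison with existing results).** For clusters of linear size, the triplet bound of Perrot et al. is $O(n(\ln n)^2)$ under the planted model. Theorem 1 gives $O(n\ln n)$ without it, and Corollary 1 gives $O(n\ln n)$ with it. For constant $s$, our bounds are cubic up to logarithms, in line with Emamjomeh-Zadeh and Kempe (2018). For planted models with $\delta<1$, the theorem of Perrot et al. covers smaller clusters than Corollary 1 does.

**Remark 2 (Many clusters).** Theorem 1 places no restriction on $k$. The worst-case rate is reached in polynomial time even for $k\gg\sqrt n$. This does not conflict with the conjectured hardness of planted partitions in that range (Chen and Xu, 2016), which concerns overlapping distributions $F_{in}$ and $F_{out}$.

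**Remark 3 (All granularities at once).** For a fixed similarity, two strictly separated sets cannot cross, so there are fewer than $2n$ of them. By a union bound, with probability at least $1-2/n$ a single run returns all clusters of all strictly separated partitions whose clusters have size at least $s$.

**Remark 4 (Why quadruplets are weaker).** An item may have intermediate similarity to two clusters, slightly higher to one of them. Only a direct comparison between two of its own similarities then reveals its cluster. Random quadruplets rarely make such comparisons. The planted model hides this effect because all items of a cluster are statistically identical.

## 5 Conclusion

Passive triplets suffice for exact clustering at the rate $n^3/s^2$, up to logarithmic factors, whatever the crowd answers away from the cluster boundaries. This rate is optimal, and the corresponding rate for quadruplets is $n^4/s^2$. We do not know whether the factor $\ln(2n/s)$ can be removed, or what the best dependence on $\kappa$ is. The constants and the running time have not been optimised, and the algorithm has not been evaluated empirically.

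## A Existing guarantees and techniques

Mandal et al. (2023) approximate the revenue of a latent hierarchy from $O(n^2\ln n)$ passive triplets. Arvanitakis et al. (2026) approximate a latent tree in polynomial time from $O(n)$ noisy quartets. In both works the tree generates all comparisons, and the guarantee is approximate. Here the clusters constrain only part of the comparisons, and recovery is exact. Eriksson (2012) recovers large separated clusters from randomly selected similarities, but observes their values. Our exceptional pairs are close in spirit to the good neighbourhood property of Balcan et al. (2014).

The exponential update in TieS is matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007), which Hazan et al. (2012) applied to matrix prediction. The correction $-G_t^2$ follows Steinhardt and Liang (2014). Conditioning on level sets of the current predictor is familiar from multicalibration (Hébert-Johnson et al., 2018). Concentrating on examples near the current decision boundary is a known way to handle bounded noise (Chen et al., 2020). The shrinking set in Step 2 resembles multistage noisy sorting (Mao et al., 2018).

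## B Proof of Proposition 1

### B.1 Preliminary results

We write $\mathbf E_t$ for the expectation given the past before time $t$.

**Lemma 2 (Concentration).** *Let $Z_1,\dots,Z_T$ be an adapted sequence with $|Z_t|\le1$.*

*(a) With probability at least $1-\rho$, we have $\sum_t(\mathbf E_tZ_t-\mathbf E_tZ_t^2)<\sum_tZ_t+\ln(1/\rho)$.*

*(b) If $\mathbf E_tZ_t\ge q\mu$ and $\mathbf E_tZ_t^2\le q$ for all $t$, then for $0<a\le1$,*

$$\mathbf P\Big(\sum_tZ_t\le Tq(\mu-a)\Big)\le e^{-Tqa^2/4}.$$

*Proof.* Since $e^{-z}\le1-z+z^2$ on $[-1,1]$, the variable $\exp\sum_t(\mathbf E_tZ_t-\mathbf E_tZ_t^2-Z_t)$ has expectation at most $1$. Markov's inequality gives (a). For (b), apply (a) to $aZ_t/2$ with $\ln(1/\rho)=Tqa^2/4$. ∎

*Proof of Lemma 1.* Let the graph have $n$ vertices. Give each vertex an integer $p_i\ge1$, initially $1$. Define

$$\sigma_i=\sum_{j\sim i}\frac1{p_i+p_j},\qquad f=\sum_ip_i-\sum_{\text{edges }\{i,j\}}\ln(p_i+p_j).$$

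Perform the following moves while one is available.

- If $\sigma_i>2$, increase $p_i$ by one. Then $f$ changes by at most $1-\sum_{j\sim i}(p_i+p_j+1)^{-1}\le1-\frac23\sigma_i<-\frac13$.
- If $\sigma_i<\frac12$ and $p_i\ge2$, decrease $p_i$ by one. Then $f$ changes by at most $-1+\sum_{j\sim i}(p_i+p_j-1)^{-1}\le-1+\frac32\sigma_i<-\frac14$.

An increase requires $p_i<n/2$, so $f\ge-n^2\ln(2n)$ throughout. Initially $f\le n$. The process therefore stops after $O(n^2\ln n)$ moves.

Set $x_{ij}=p_i/(p_i+p_j)$ on the edges, so that $d_i=p_i\sigma_i$. If $d_i\ge1$ then $\sigma_i\ge\frac12$, because either $p_i=1$ or the second move is unavailable. In that case $x_{ij}/d_i\le2/(p_i+p_j)$. Summing over $i$ gives at most $2\sigma_j\le4$. ∎

### B.2 A deterministic inequality

A nonzero update has the form $G_t=g(e_ih^T+he_i^T)$, where

$$g=\theta Y_t\frac{x_jx_r}{|x|},\qquad h=\beta_{ir}e_j-\beta_{ij}e_r.$$

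We have $h\perp e_i$ and $\|h\|^2\le2$, so $\|G_t\|_2\le\sqrt2\,\theta/s_0\le1/8$.

The Golden–Thompson inequality states that $\operatorname{trace}e^{A+A'}\le\operatorname{trace}(e^Ae^{A'})$ for symmetric matrices $A,A'$. Together with $e^{y-y^2}\le1+y$ for $|y|\le1/2$, it gives

$$\operatorname{trace}e^{H_{t+1}}\le(1+z_t)\operatorname{trace}e^{H_t},\qquad z_t=\operatorname{trace}(B_tG_t).$$

Let $u=\mathbf 1_C/\sqrt{|C|}$ and define

$$a_t=u^TG_tu,\qquad v_t=\|G_tu\|^2,\qquad Z_t=a_t-v_t-z_t.$$

Then $\sum_t(a_t-v_t)=u^TH_{T+1}u\le\ln\operatorname{trace}e^{H_{T+1}}\le\ln|W|+\sum_tz_t$. Hence $\sum_tZ_t\le\ln(2n)$ for every sequence of answers.

Moreover $|Z_t|\le1$. Since $a_t^2\le v_t\le1/64$, we also have $Z_t^2\le4v_t+3z_t^2$. By Lemma 2(a), with probability at least $1-\rho$,

$$\sum_{t=1}^T\mathbf E_t\big[a_t-5v_t-z_t-3z_t^2\big]\le\ln(2n/\rho). \tag{3}$$

### B.3 Bounds on the conditional expectations

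All sums over stars below run over the admitted stars at time $t$. These are determined by the past.

**Lower bound for $a_t$.** By the antisymmetry in (1), the two terms of (TieS) contribute equally. Thus

$$n^3\,\mathbf E_ta_t=\frac{4\theta}{|C|}\sum_{(i,x):\,i\in C}\ \sum_{j\in C\cap U}\ \sum_{r\in U}\frac{x_jx_r}{|x|}\,\beta_{ir}M^t_{ijr}.$$

Fix a star. Replacing $\beta_{ir}$ by $1$ changes its double sum by at most $\eta\Gamma x(C)$. After this replacement, the terms with $r\in C$ cancel by antisymmetry.

Let $X_t(i)$ be the set of neighbours of $i$ in $X_t$. For $r\notin C$ we have $M^t_{ijr}\ge\gamma$ unless $j$ or $r$ lies in $X_t(i)$, and $M^t_{ijr}\ge\gamma-2\Gamma$ in every case. The double sum is therefore at least

$$\gamma\,\frac{x(C)\,x(W\setminus C)}{|x|}-\eta\Gamma x(C)-2\Gamma x(X_t(i)).$$

The stars with centre $i$ have disjoint supports. Summed over them, $x(C)$ is at most $|C|$ and $x(X_t(i))$ is at most $\Delta\le\eta|C|$. It follows that

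$$n^3\,\mathbf E_ta_t\ge\frac{4\theta\gamma}{|C|}\operatorname{imp}_t(C)-12\,\theta\eta\Gamma|C|.$$

**Upper bound for $v_t$.** For a nonzero update,

$$v_t=g^2\big((h^Tu)^2+\|h\|^2u_i^2\big)\le2g^2(u_i^2+u_j^2+u_r^2).$$

Using $x_j^2\le x_j$, we obtain

$$n^3\,\mathbf E_tv_t\le2\theta^2\sum_{(i,x)}\Big(u_i^2+2\sum_j\frac{x_j}{|x|}u_j^2\Big).$$

Each item is the centre of at most $L$ stars. For fixed $j$, the sum of $x_j/|x|$ over all stars is at most $4L$ in the symmetric setting, by Lemma 1. In the bipartite setting it is at most $n/s_0=L/\eta$. Since $\|u\|=1$, in both settings

$$n^3\,\mathbf E_tv_t\le2\theta^2\cdot\frac{9L}{\eta}=2\,\theta\eta\Gamma s.$$

**Upper bounds for $z_t$.** We have $z_t=2g(\beta_{ir}B_{ij}-\beta_{ij}B_{ir})$. On a nonzero level, $B_{ij}/\beta_{ij}=B_{ir}/\beta_{ir}$, so $z_t=0$ whatever the answer is.

On level $0$, $|B_{ij}-B_{ir}|\le2b_0$. This level has at most $n$ stars, of total mass at most $n^2$. Hence

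$$n^3\,\mathbf E_tz_t\le4\theta\Gamma b_0n^2=4\,\theta\eta\Gamma s,\qquad n^3\,\mathbf E_tz_t^2\le16\,\theta^2b_0^2n\le\theta\eta\Gamma s.$$

**Combining the bounds.** The condition on $T$ says that $\ln(2n/\rho)\le T\theta\eta\Gamma s/n^3$. Substituting into (3) gives

$$\frac{4\gamma}{|C|}\cdot\frac1T\sum_t\operatorname{imp}_t(C)\le12\eta\Gamma|C|+(10+4+3+1)\eta\Gamma s\le30\eta\Gamma|C|.$$

This proves Proposition 1. ∎

Computing $B_t$ only to entrywise accuracy $b_0$ affects nothing but the constants. The resulting error in $z_t$ is bounded in the same way as the level $0$ term.

## C Proof of Theorem 1

**Notation.** Set $\alpha=1/(64\kappa)$ and $\eta=\alpha/(128\kappa)$, and define $L$ and $s_0$ as in Section 3. Then $s/s_0\lesssim\kappa^{O(1)}\ln(2n/s)$. For suitable $c_1,c_2$, the assumption on $\Delta$ therefore gives $\Delta\le\alpha s_0$.

"With high probability" means with failure probability at most $n^{-c}$, where the absolute constant $c$ can be made as large as needed by enlarging the samples by a constant factor. All union bounds below involve $n^{O(1)}$ events.

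The comparisons are divided into consecutive batches. We apply Lemma 2(b) with $Z_t=\pm Y_t$ when the query lies in a set fixed before the batch, and $Z_t=0$ otherwise. Then $q$ is the probability of that set, and $\mu$ is a lower bound on the average of $\pm M^t$ over it. To find $\mu$, we use the following fact. If $|V|\le\Gamma$, and $V\ge g$ with probability at least $1-\zeta$ for some $0<g\le\Gamma$, then

$$\mathbf E V\ge g-2\zeta\Gamma. \tag{4}$$

### C.1 Seeds

A *seed* for a cluster $C$ is a vector $x\in[0,1]^n$ with $|x|\ge s_0$ and $x([n]\setminus C)\le\alpha|x|$. We construct a list of $n^{O(1)}$ vectors that contains a seed for every cluster. If $s_0<1$, the list $e_1,\dots,e_n$ does this.

Otherwise, run TieS in the symmetric setting with $\rho=n^{-c}$. Then choose $O(\ln n)$ independent uniform times and list the admitted stars at those times. There are at most $n^2$ such stars per time.

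Fix a cluster $C$. By Proposition 1, with high probability at least half of all times satisfy $\operatorname{imp}_t(C)\le16\kappa\eta|C|^2$. With high probability, one of the chosen times does.

At that time, each pair in $C$ that has a level gives total share $1$ to stars centred in $C$. The stars that are not admitted have total mass at most $Ls_0=\eta s$ per centre. Since $|C|\ge2$,

$$\sum_{\text{admitted }(i,x):\,i\in C}x(C)\ \ge\ \binom{|C|}2-\frac{\eta s^2}2-\eta s|C|\ \ge\ \frac{|C|^2}8.$$

Comparing with the impurity, some admitted star satisfies $x([n]\setminus C)/|x|\le128\kappa\eta=\alpha$. This star is a seed for $C$.

### C.2 A single anchor

Let $U\subseteq[n]$ have size $\nu\ge1$, and let $D\subseteq U$. A *single-anchor stream for $D$* consists of uniform queries $(j,r)\in U^2$ with answers whose conditional means are antisymmetric, bounded by $\Gamma$, and at least $\gamma/2$ on $D\times(U\setminus D)$.

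**Lemma 3 (Approximate recovery).** *Given $|D|$ and $O(\kappa^{O(1)}\nu\ln n/\gamma^2)$ queries of such a stream, one can compute in polynomial time a set $\widehat D$ with $|\widehat D\,\triangle\,D|\le\alpha\nu$, with high probability.*

*Proof.* Let $I$ be a set of $\nu$ dummy items, and give each query an independent uniform anchor from $I$. On the first half of the stream, run TieS in the bipartite setting with parameter $\eta'=\alpha^2/(2^{15}\kappa)$. The number of levels is $L'\lesssim\ln(1/\eta')/\eta'$.

The set $I\cup D$ has between $\nu$ and $2\nu$ elements, and satisfies (2) with margin $\gamma/2$ and no exceptional pairs. By Proposition 1, with high probability its average impurity is at most $64\kappa\eta'\nu^2$.

Draw a uniform time and a uniform centre in $I$. The admitted stars of this centre are indicators of disjoint *cells* $\Lambda\subseteq U$, each of size at least $\eta'\nu/L'$. By Markov's inequality, with probability at least $0.8$ both of the following hold:

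- $\sum_\Lambda|\Lambda\cap D|\,|\Lambda\setminus D|/|\Lambda|\le640\kappa\eta'\nu$;
- at most $5\eta'\nu$ pairs at this centre have no level, so at most $6\eta'\nu$ items lie in no cell.

Call such a draw *good*, and fix one.

A cell is *inner* if at least a fraction $1-\alpha$ of it lies in $D$, and *outer* if at least that fraction lies outside $D$. Let $A$ be the set of items of $D$ in inner cells, and $O$ the set of items of $U\setminus D$ in outer cells. In each cell, the number of items outside $A\cup O$ is at most $2/\alpha$ times that cell's term in the sum above. Hence

$$|U\setminus(A\cup O)|\le e:=1286\,\kappa\eta'\nu/\alpha\le\alpha\nu/24.$$

Use the second half of the stream to build a tournament on $U$. For $j\in\Lambda$ and $r\in\Lambda'$, let $j$ beat $r$ if the answers on $\Lambda\times\Lambda'$ have a larger sum than those on $\Lambda'\times\Lambda$. Orient all remaining pairs arbitrarily.

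If $\Lambda$ is inner and $\Lambda'$ is outer, (4) bounds the mean answer on $\Lambda\times\Lambda'$ below by $\gamma/2-4\alpha\Gamma\ge\gamma/4$. This set of queries has probability at least $(\eta'/L')^2$. By Lemma 2(b), with high probability every item of $A$ beats every item of $O$.

Select the $|D|$ items of largest out-degree, and let $b$ be the number of unselected items of $A$. If no item of $O$ is selected, then $b\le e$. Suppose that an item of $O$ is selected and $b\geq1$. Its out-degree is at most $|O|-1+e$, while some unselected item of $A$ has out-degree at least $|O|+(b-1)/2$. Thus $b\le2e$ in all cases. The selection misses at most $3e$ items of $D$, so it differs from $D$ in at most $6e$ items.

Repeat this for $O(\ln n)$ independent draws, and let $\widehat D$ be the itemwise majority vote. With high probability at least three quarters of the draws are good. For each item of $\widehat D\,\triangle\,D$, at least a quarter of the draws are then both good and wrong on that item. Therefore $|\widehat D\,\triangle\,D|\le24e\le\alpha\nu$. ∎

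**Lemma 4 (Error-free decisions).** *Given $|D|$ and $O(\kappa^{O(1)}\nu\ln n/\gamma^2)$ queries of such a stream, one can in polynomial time label at least $\nu/(36\kappa)$ items as inside or outside $D$ with no wrong label, with high probability.*

*Proof.* We may assume $|D|\le\nu/2$, since otherwise we negate the answers and replace $D$ by $U\setminus D$. Compute $\widehat D$ by Lemma 3 and let $R=U\setminus\widehat D$. Then $|R|\ge\nu/4$ and $|R\cap D|\le4\alpha|R|$.

Take $T$ further queries, where $T$ is a large constant times $\nu\ln n/\gamma^2$. For $j\in R$ define

$$y_j=\frac{\nu^2}{2T|R|}\Big(\text{sum of answers on }\{j\}\times R\ -\ \text{sum of answers on }R\times\{j\}\Big).$$

By construction, $\sum_{j\in R}y_j=0$.

For $j\in R\cap D$, (4) bounds the mean answer on $\{j\}\times R$ below by $\gamma/2-8\alpha\Gamma=3\gamma/8$. For every $j$ this mean is at least $-\Gamma$. Apply Lemma 2(b) with $a=\gamma/8$ to each of the two sums. With high probability, $y_j>\gamma/4$ on $R\cap D$ and $y_j>-2\Gamma$ on $R$.

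Label every $j\in R$ with $y_j\le\gamma/4$ as outside $D$. These labels are correct. If they make up a fraction $\varphi$ of $R$, then $0\ge(1-\varphi)\gamma/4-2\varphi\Gamma$. This gives $\varphi\ge1/(9\kappa)$, and the claim follows from $|R|\ge\nu/4$. ∎

### C.3 Cores

For each listed vector $x$ and each guess $N\in[n]$ of a cluster size, we make one run of the following procedure. Start with $K=\emptyset$ and $U=[n]$. While $|U|>\alpha s$, perform a round:

1. In a fresh batch, accept each query $(i,j,r)$ with $j,r\in U$ independently with probability $x_i$, and forget its anchor.
2. Apply Lemma 4 to the accepted queries, with $N-|K|$ in place of $|D|$.
3. Remove the labelled items from $U$, and add those labelled inside to $K$.

Abandon the run if $N-|K|\notin[0,|U|]$, if too few queries are accepted, or if fewer than $|U|/(36\kappa)$ items are labelled. Let $\mathcal L_1$ be the list of final sets $K$ of size at least $s/2$. It has $n^{O(1)}$ members.

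**Correctness.** Suppose that $x$ is a seed for $C$ and $N=|C|$. Given the past and given acceptance, the pair $(j,r)$ is uniform on $U^2$, and its answer has mean $\sum_ix_iM^t_{ijr}/|x|$.

Let $j\in C$ and $r\notin C$. The anchors to which (2) does not apply carry at most a fraction $\alpha+2\Delta/s_0\le3\alpha$ of $|x|$. By (4), the mean is at least $\gamma-6\alpha\Gamma\ge\gamma/2$. The accepted queries thus form a single-anchor stream for $D=C\cap U$.

There are at most $n$ rounds, so with high probability Lemma 4 preserves $K\subseteq C\subseteq K\cup U$ throughout. Hence, for every cluster $C$, the list $\mathcal L_1$ contains a *core*

$$C^-\subseteq C\qquad\text{with}\qquad|C\setminus C^-|\le\alpha s.$$

**Number of comparisons.** Let $\xi=1-1/(36\kappa)$. A round with $n\xi^{h+1}<|U|\le n\xi^h$ uses batch $h$. The index $h$ strictly increases along a run, so each batch is fresh for that run. All runs share the same batches, and only one run per cluster needs to succeed.

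A query is accepted with probability at least $s_0|U|^2/n^3$. By a Chernoff bound, a batch of size

$$O\Big(\kappa^{O(1)}\frac{n^3\ln n}{\gamma^2s_0\,n\xi^h}\Big)$$

supplies the queries required by Lemma 4, with high probability. Only indices with $n\xi^h>\alpha s$ occur, and over these indices $\sum_h1/(n\xi^h)\le36\kappa/(\alpha s)$. The total is $O\big(\kappa^{O(1)}n^3\ln n/(\gamma^2s_0s)\big)$, which is within the budget of Theorem 1. So is the sample used in C.1.

### C.4 Completion

Each of the last two steps uses one batch of size $O(n^3\ln n/(\gamma^2s^2))$. Say that $i$ *prefers* $A$ to $A'$ if the sum of the answers on $\{i\}\times A\times A'$ exceeds $\gamma/4$ times the expected number of such queries. Each step tests $n^{O(1)}$ triples $(i,A,A')$, all determined before its batch. With high probability, all of them satisfy the following property.

> **(P)** Let $C$ be a cluster and $i\in C$. If $A\subseteq C$, $|A'\cap C|\le\alpha s$ and $|A|,|A'|\ge s/2$, then $i$ prefers $A$ to $A'$ and does not prefer $A'$ to $A$.

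Indeed, (2) applies to all but a fraction $2\alpha+4\Delta/s\le6\alpha$ of these queries. By (4), their mean answer is at least $\gamma/2$. Lemma 2(b) with $q\ge s^2/(4n^3)$ and $a=\gamma/4$ gives (P).

For $K\in\mathcal L_1$, define

$$K^+=\{i\in[n]:\ i\text{ prefers }K\text{ to every }K'\in\mathcal L_1\text{ that is disjoint from }K\}.$$

Take $K=C^-$. A set disjoint from $C^-$ has at most $\alpha s$ items in $C$, so (P) gives $C\subseteq K^+$. An item of another cluster $C'$ does not prefer $C^-$ to the core of $C'$, so it is not in $K^+$. Hence $K^+=C$.

The list $\mathcal L_2=\{K^+:K\in\mathcal L_1,\ |K^+|\ge s\}$ therefore contains every cluster.

### C.5 Filtering

Using the last batch, call $D\in\mathcal L_2$ *stable* if the following holds. For every $K\in\mathcal L_2$ with $|D\setminus K|\ge s/2$ and $|K\setminus D|\ge s/2$, every $i\in D$ prefers $D\setminus K$ to $K\setminus D$.

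Let $\mathcal L_3$ consist of the stable sets whose complement is a union of stable sets. **The algorithm returns the members of $\mathcal L_3$ that cross no member of $\mathcal L_3$.**

The output is a hierarchy. By (P), every cluster is stable, so every cluster lies in $\mathcal L_3$. It remains to show that no member of $\mathcal L_3$ crosses a cluster.

Suppose that a stable set $D$ meets a cluster $C$ in an item $i$. If $D\setminus C$ and $C\setminus D$ both had size at least $s/2$, then (P) would imply that $i$ does not prefer $D\setminus C$ to $C\setminus D$. This contradicts stability. So one of the two differences has size less than $s/2$. Since $|C|,|D|\ge s$, we conclude that

$$D\text{ stable},\quad D\cap C\ne\emptyset\quad\Longrightarrow\quad|D\cap C|>s/2. \tag{5}$$

There are two cases.

- Suppose $|D\setminus C|<s/2$. By (5), $D$ meets no other cluster. Thus $D\subseteq C$.
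- Suppose $|C\setminus D|<s/2$ and $D\in\mathcal L_3$. An item of $C\setminus D$ would lie in a stable set $K$ disjoint from $D$. Then $0<|K\cap C|<s/2$, contrary to (5). Thus $C\subseteq D$.

No member of $\mathcal L_3$ crosses a cluster, so every cluster is returned.

Finally, suppose that a returned set $D$ is a proper subset of a cluster $C$. Some stable set $K$ is disjoint from $D$ and meets $C$. Since $|C\setminus K|\ge|D|\ge s$, the first case applies to $K$. Thus

$$C\text{ contains two disjoint stable sets }D\text{ and }K. \tag{6}$$

In particular $|C|\ge2s$, which proves the statement about minimal sets. All lists have polynomial size, and all steps run in polynomial time. ∎

## D Proof of Theorem 2

In both constructions we add fixed distinct numbers in $(0,1/2)$ to the similarities, the same under all hypotheses, to break ties. If the correct answer to a query differs between two hypotheses, the Kullback–Leibler divergence between the two laws of its answer is

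$$\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2.$$

Otherwise the divergence is zero.

### D.1 Quadruplet setting

Split $[n]$ into two sets $A,A'$ of size $s$, an item $v$, and a remainder $A''$ of size at least $s$. Under one hypothesis the clusters are $A\cup\{v\},A',A''$. Under the other they are $A,A'\cup\{v\},A''$.

Pairs inside $A$, $A'$ or $A''$ have similarity $3$. For $j\in A\cup A'$, let $w_{vj}=2$ if $j$ is in the cluster of $v$, and $w_{vj}=1$ otherwise. All other similarities are $0$.

The hypotheses differ only on the $s^2$ quadruplets that compare $\{v,j\}$ with $\{v,j'\}$, for $j\in A$ and $j'\in A'$. The divergence between the two laws of the sample is therefore $O(m\epsilon^2s^2/n^4)$.

The sets $A\cup\{v\}$ and $A'\cup\{v\}$ cross, so no output is correct under both hypotheses. The total variation distance between the two laws must then be at least $1/3$. By Pinsker's inequality the divergence is at least $2/9$, which gives the bound.

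### D.2 Triplet setting

Split $[n]$ into groups of sizes between $2s+2$ and $4s+3$. Split each group into two clusters of size at least $s+1$. Call this partition $\mathcal P_0$. For $v\in[n]$, let $\mathcal P_v$ be obtained by moving $v$ to the other cluster of its group. Under each partition, a pair has similarity $2$ within a cluster, $1$ between the two clusters of a group, and $0$ between groups.

A triplet can have different correct answers under $\mathcal P_v$ and $\mathcal P_0$ only if it contains $v$ and lies entirely in the group of $v$. There are $O(s^2)$ such triplets. The divergence of the sample under $\mathcal P_v$ from the sample under $\mathcal P_0$ is thus $O(m\epsilon^2s^2/n^3)$. For uniformly random $v$, this also bounds the mutual information between $v$ and the sample.

Let $v\in A$, where $A$ and $A'$ are the clusters of $\mathcal P_0$ in the group of $v$. For $v'\ne v$, the cluster of $v$ in $\mathcal P_{v'}$ contains another item of $A$ and omits an item of $A'$. It therefore crosses the cluster $A'\cup\{v\}$ of $\mathcal P_v$. A hierarchy thus contains at most one of $\mathcal P_1,\dots,\mathcal P_n$, and a correct output identifies $v$.

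By Fano's inequality, the mutual information is at least $\frac23\ln n-\ln2$. Since $n\ge7$, this is at least $\frac14\ln n$, which gives the bound. ∎

## E Proof of Corollary 1

Put $\gamma=\Gamma=\epsilon\delta$, and let $m$ be the least sample size allowed by Theorem 1. Given their number, the observed triplets form a uniformly random set. We turn them into $m$ independent uniform queries. At each step, with the appropriate probabilities, we generate a query with a repeated item, repeat an earlier query, or take a random unused observation. The order of $j$ and $r$ is chosen at random.

Queries with a repeated item are answered as in Section 2. Let $X_t$ be the set of pairs compared by the earlier queries on three distinct items. If a query on three distinct items involves a pair in $X_t$, replace its answer by a fair coin. Its conditional mean is then $0$. Otherwise both of its similarities are independent of the past, and

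$$M^t_{ijr}=\epsilon\delta\big(\mathbb I_{\{i,j\text{ in the same cluster}\}}-\mathbb I_{\{i,r\text{ in the same cluster}\}}\big).$$

Thus (1) and (2) hold with $\kappa=1$ and with $X_t$ as the exceptional graph.

By a Chernoff bound, with high probability each item occurs in at most $6m/n$ queries. Then $X_t$ has maximum degree at most $12m/n$ at all times. For large $c_3$, this is at most $s/(c_1\ln(2n/s))$. For the analysis, if the degree bound ever fails, continue the stream with independent answers having the displayed means. The modified stream satisfies the hypotheses of Theorem 1 and agrees with the actual stream with high probability. The output therefore contains every planted cluster.

It remains to exclude (6). Let $D$ and $K$ be disjoint members of $\mathcal L_2$ inside one cluster, and let $i\in D$. On $\{i\}\times D\times K$, only the queries with a repeated item have nonzero mean. The mean answer is thus at most $\gamma/s\le\gamma/8$, since $s\ge8$ for large $c_3$. By Lemma 2(b) applied to the negated answers, with high probability $i$ does not prefer $D$ to $K$. So $D$ is not stable, and (6) cannot occur. The minimal sets of the output are exactly the planted clusters. ∎
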